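\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\begin{document}

\begin{center}
\textbf{A SHORT PROOF OF THE CONIC CANCELLATION LAW\\
AND ITS EXACT RANGE OF VALIDITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} The finite dimensional cancellation law of
Durea and Florea asserts that $A+C\subset C+B+K$ implies $A\subset\conv B+K$
when $C$ is sequentially compact with respect to the ordering cone $K$. We
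show that this is false for the circular cone in $\mathbb{R}^{3}$, and that it
is true precisely for polyhedral cones. For these cones we give a short proof
which uses only separation and the Farkas lemma. The same argument gives the
law for every cone when $C$ is bounded, and it identifies the conclusion that
does follow from the original hypotheses.}

\bigskip

\noindent{\small\textbf{Keywords:} cancellation law $\cdot$ cone-compactness
$\cdot$ polyhedral cone}

\section{Introduction and notation}

R\aa dstr\"{o}m's lemma \cite[Lemma 1]{Rad} allows one to cancel a bounded set
$C$ from $A+C\subset C+B$ when $B$ is closed and convex. Motivated by set
optimization, Durea and Florea \cite{DF} studied the conic implication
\begin{equation}
A+C\subset C+B+K\quad\Longrightarrow\quad A\subset\conv B+K, \label{law}
\end{equation}
where $K$ is an ordering cone and $C$ is compact with respect to $K$. The
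difficulty is that the conclusion contains no closure. With a closure,
boundedness assumptions on $C$ suffice (see \cite[Proposition 2.2]{DF} and its
recent extension \cite[Proposition 3.1]{DS}).

We regard as the main theorem of \cite{DF} its Proposition 2.16, which asserts
(\ref{law}) in finite dimensions for every closed convex pointed cone $K$,
every $K$-sequentially compact set $C$, and arbitrary nonempty $A$ and $B$.
(Throughout, we refer to the arXiv text of \cite{DF}.) As reported there, the
case $K=\{0\}$ is \cite[Proposition 5.2]{GKKU}, first proved by lexicographic
separation and later by an induction due to Z\u{a}linescu. The proof in
\cite{DF} extends this induction. It intersects all the data, including the
cone, with a hyperplane, and then invokes metric regularity to recover
compactness with respect to the smaller cone.

That statement cannot be proved as printed, because it is false (Example
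\ref{ex}). In Section 2 we prove it for polyhedral cones, with all the other
hypotheses and the conclusion unchanged (Theorem \ref{main}). The
simplification is to \emph{keep the space and the cone fixed and lower only
the dimension of the span of $B$}. Compactness then passes from one step to
the next immediately. We deduce the law for arbitrary cones when $C$ is
bounded. We also give brief direct proofs, under their original hypotheses, of
the infinite dimensional laws \cite[Propositions 2.3, 2.6, 2.8, 2.15]{DF}.

Section 3 shows that nothing true has been lost by the restriction on $K$: the
statement fails for \emph{every} nonpolyhedral cone. There we also determine,
for an arbitrary cone and a convex set $B$, exactly what the original
hypotheses imply.

\bigskip

Let $X$ be a real normed space with dual $X^{\ast}$, and let $K\subset X$ be a
closed convex pointed cone. We put $K^{+}=\{x^{\ast}\in X^{\ast}\mid
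x^{\ast}\geq0\text{ on }K\}$. The symbols $\cl$, $\inte$, $\conv$, $\spn$ and
$d(\cdot,\cdot)$ stand for closure, interior, convex hull, linear hull and
distance. In finite dimensions, $K$ is \emph{polyhedral} if
\begin{equation}
K=\{x\in X\mid x_{1}^{\ast}(x)\geq0,\dots,x_{m}^{\ast}(x)\geq0\} \label{poly}
\end{equation}
for some $x_{1}^{\ast},\dots,x_{m}^{\ast}\in X^{\ast}$. The proof of the main
theorem uses two textbook facts about a finite dimensional space $L$ (see
\cite[Sections 11 and 22]{Roc}).

\begin{itemize}
\item \emph{Separation.} If $D\subset L$ is nonempty and convex and
$0\notin D$, then some nonzero linear functional on $L$ is nonnegative on $D$.

\item \emph{Farkas lemma.} If $g,g_{1},\dots,g_{m}$ are linear functionals on
$L$, and $g$ is nonnegative wherever all the $g_{i}$ are, then
$g=\sum_{i}\lambda_{i}g_{i}$ with all $\lambda_{i}\geq0$.
\end{itemize}

\section{Conic cancellation laws}

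As in \cite{DF}, a set $C\subset X$ is \emph{$K$-sequentially compact} if it
is nonempty and each sequence $(c_{n})\subset C$ admits $(k_{n})\subset K$
such that a subsequence of $(c_{n}-k_{n})$ converges to a point of $C$. We
first show that this property alone does not give (\ref{law}).

\begin{examp}
\label{ex}In the Euclidean space $\mathbb{R}^{3}$ consider the circular cone
\[
K=\{(x,y,z)\mid y\geq0,\ z\geq0,\ x^{2}\leq yz\}.
\]
This is the cone of positive semidefinite $2\times2$ matrices, so it is
closed, convex and pointed. Put $a=(1,0,0)$, $c_{n}=(n,n^{3},0)$ and
\[
A=\{a\},\qquad B=\{0\}\times\mathbb{R}\times\{0\},\qquad
C=\{c_{n}\mid n=0,1,2,\dots\}.
\]
For $n\geq1$ the point $k_{n}=(n,n^{3},1/n)$ lies in $K$, and
$c_{n}-k_{n}\rightarrow0\in C$. A sequence in $C$ either has a constant
subsequence or has indices tending to infinity, so $C$ is $K$-sequentially
compact. Since $a+c_{n}\in c_{n+1}+B$, we have $A+C\subset C+B+K$. However,
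$K$ contains no point $(1,y,0)$, so $a\notin B+K=\conv B+K$.

The step that fails in the proof of \cite[Proposition 2.16]{DF} is the passage
from $d(k_{n},Z)\rightarrow0$ to $d(k_{n},K\cap Z)\rightarrow0$, where $Z$ is
the separating hyperplane. Here $Z=\{z=0\}$ and $d(k_{n},Z)=1/n$, whereas
$d(k_{n},K\cap Z)\geq n$.
\end{examp}

The proof of the correct statement consists of the next lemma and theorem. The
lemma holds for every $X$ and every $K$.

\begin{lm}
\label{step}Let $C$ be $K$-sequentially compact, let $C\subset C+S+K$, and let
$x^{\ast}\in K^{+}$ be nonnegative on $S$. Then the set $C_{0}$ of minimizers
of $x^{\ast}$ on $C$ is nonempty and $K$-sequentially compact, and
\[
C_{0}\subset C_{0}+(S\cap\ker x^{\ast})+K.
\]
\end{lm}

\noindent\textbf{Proof. }Let $(c_{n})\subset C$ be any sequence with
$x^{\ast}(c_{n})\rightarrow\inf x^{\ast}(C)\in[-\infty,\infty)$. Along a
subsequence, $c_{n}-k_{n}\rightarrow u\in C$ with $k_{n}\in K$. Since
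$x^{\ast}(k_{n})\geq0$, we get $x^{\ast}(u)\leq\inf x^{\ast}(C)$, so
$u\in C_{0}$. Thus $C_{0}\neq\emptyset$. The argument applies in particular to
every sequence in $C_{0}$, so $C_{0}$ is $K$-sequentially compact.

Write $c\in C_{0}$ as $c=c^{\prime}+s+k$ with $c^{\prime}\in C$, $s\in S$,
$k\in K$. The nonnegative numbers $x^{\ast}(c^{\prime}-c)$, $x^{\ast}(s)$,
$x^{\ast}(k)$ add up to zero. Hence $c^{\prime}\in C_{0}$ and
$s\in\ker x^{\ast}$.\hfill$\square$

\begin{thm}
\label{main}Let $X$ be finite dimensional and $K$ polyhedral. If $A,B\subset X$
are nonempty, $C$ is $K$-sequentially compact, and
\[
A+C\subset C+B+K,
\]
then
\[
A\subset\conv B+K.
\]
\end{thm}

\noindent\textbf{Proof. }If some $a\in A$ lies outside $\conv B+K$, then
$S=B-a$ satisfies
\begin{equation}
C\subset C+S+K\quad\text{and}\quad0\notin\conv S+K. \label{bad}
\end{equation}
Among all pairs $(S,C)$ satisfying (\ref{bad}) with $C$ a $K$-sequentially
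compact set, choose one for which $L=\spn S$ has the least dimension. The
inclusion in (\ref{bad}) forces $S\neq\emptyset$.

Separate $0$ from $\conv S+(K\cap L)$ within $L$. This gives a nonzero linear
functional $g$ on $L$ which is nonnegative on $S$ and, as $K\cap L$ is a cone,
also on $K\cap L$. By (\ref{poly}) and the Farkas lemma, $g$ is the
restriction to $L$ of some $x^{\ast}=\sum_{i}\lambda_{i}x_{i}^{\ast}\in K^{+}$.
By Lemma \ref{step}, the pair $(S\cap\ker x^{\ast},C_{0})$ is again one of our
pairs. But $S\cap\ker x^{\ast}$ lies in the proper subspace $\ker g$ of $L$,
which contradicts minimality.\hfill$\square$

\begin{rmk}
The use of a separating functional and of three nonnegative terms with zero
sum is taken from the proof in \cite{DF}, which builds on Z\u{a}linescu's
argument. The separation step is a special case of polyhedral separation
\cite[Theorem 20.2]{Roc}. What is different here is the choice of the quantity
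to be lowered. Since $K$ is never replaced by a section, we need no error
bound, no projection onto a smaller cone and no second compactness argument.
The separate base case and the use of a covering lemma for the existence of
minimizers also disappear.
\end{rmk}

When $C$ is bounded, no restriction on the cone is necessary.

\begin{cor}
Let $X$ be finite dimensional and $K$ arbitrary. Then (\ref{law}) holds for
all nonempty $A,B$ and every bounded $K$-sequentially compact set $C$.
\end{cor}

\noindent\textbf{Proof. }Let $c_{n}\in C$ and $c_{n}\rightarrow x$. Along a
subsequence, $c_{n}-k_{n}\rightarrow u\in C$ with $k_{n}\in K$, so
$x-u=\lim k_{n}\in K$. Thus $\cl C\subset C+K$, and
\[
A+\cl C\subset A+C+K\subset\cl C+(B+K).
\]
Apply Theorem \ref{main} with the polyhedral cone $\{0\}$ and the compact set
$\cl C$. It gives $A\subset\conv(B+K)=\conv B+K$.\hfill$\square$

\bigskip

We turn to the infinite dimensional laws of \cite{DF}, which are correct as
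stated. A nonempty set is \emph{$K$-compact} if each of its covers by sets
$U+K$, with $U$ open, has a finite subcover. It is \emph{weakly $K$-compact}
if this holds for weakly open $U$. The following proof is a condensed form of
the one in \cite{DF}, and we claim no new idea for it.

\begin{pr}
\label{open}Let $X$ and $K$ be arbitrary, let $A,B$ be nonempty, and let $B+K$
be open. Then (\ref{law}) holds for every weakly $K$-compact set $C$.
\end{pr}

\noindent\textbf{Proof. }Assume that $A+C\subset C+B+K$ and that $a\in A$ lies
outside the open convex set $\conv(B+K)=\conv B+K$. By the Hahn--Banach
theorem, some $x^{\ast}\in X^{\ast}$ is strictly positive on $B+K-a$, and then
$x^{\ast}\in K^{+}$. For $c\in C$, the half-space
$U_{c}=\{x\mid x^{\ast}(x)>x^{\ast}(c)\}$ is weakly open, equals $U_{c}+K$,
and contains $c+B+K-a$. Hence these half-spaces cover $C$. They are nested, so
a single $U_{c}$ covers $C$. This is absurd, since $c\notin U_{c}$.\hfill
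$\square$

\bigskip

This contains \cite[Proposition 2.8]{DF}, where $B$ is open, and its case
$K=\{0\}$, which is \cite[Proposition 2.3]{DF}. Replacing $B$ by $B+\inte K$
gives \cite[Proposition 2.6]{DF}.

\begin{rmk}
The nonconvex law \cite[Proposition 2.15]{DF} needs neither scalarization nor
compactness of $C$. Let $B$ be $K$-compact, $e\in\inte K$ and $a\notin B+K$.
The open sets $V_{t}=X\setminus(a+te-K)$, $t>0$, satisfy $V_{t}+K=V_{t}$ and
increase as $t$ decreases. They cover $B$ because $K$ is closed. So
$B\subset V_{2\rho}$ for some $\rho>0$, that is, $a+2\rho e\notin B+K$. Now let
$C$ be any nonempty subset of $(\rho e-K)\cap(-\rho e+K)$. An equality
$a+c=c^{\prime}+b+k$ with $c,c^{\prime}\in C$, $b\in B$, $k\in K$ would give
\[
a+2\rho e=b+k+(c^{\prime}+\rho e)+(\rho e-c)\in B+K.
\]
Therefore $a+C\not\subset C+B+K$.
\end{rmk}

\section{Some converse results}

In this section $X$ is finite dimensional. Nothing here is needed for the
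proofs above; the purpose is to show that they are sharp.

Example \ref{ex} rests on the classical fact that a circular cone has a
nonclosed projection. Mirkil \cite{Mir} proved that a closed convex cone in a
finite dimensional space is polyhedral if and only if all its linear
projections are closed. Equivalently, $K$ is polyhedral if and only if $K+L$
is closed for every subspace $L$. This lets us repeat the example for any
nonpolyhedral cone.

\begin{pr}
\label{iff}Implication (\ref{law}) holds for all nonempty $A,B$ and all
$K$-sequentially compact $C$ if and only if $K$ is polyhedral.
\end{pr}

\noindent\textbf{Proof. }One direction is Theorem \ref{main}. If $K$ is not
polyhedral, take a subspace $L$ and a point $a\in\cl(K+L)\setminus(K+L)$. For
$n\geq1$ we have $na\in\cl(K+L)$, so there is $c_{n}\in na+L$ with
$d(c_{n},K)<1/n$. Put $c_{0}=0$. As in Example \ref{ex}, the set
$C=\{c_{n}\mid n\geq0\}$ is $K$-sequentially compact, and
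$a+c_{n}\in c_{n+1}+L$ for all $n$. So (\ref{law}) fails for $A=\{a\}$ and
$B=L$.\hfill$\square$

\bigskip

Finally, we describe what the hypotheses of \cite[Proposition 2.16]{DF} do
imply, for an arbitrary cone, about each point $a\in A$.

\begin{pr}
Let $B\subset X$ be nonempty and $a\in X$. Consider the assertions:

(i) $a+C\subset C+B+K$ for some $K$-sequentially compact set $C$;

(ii) there is a nonempty set $S\subset B-a$ such that every $x^{\ast}\in K^{+}$
which is nonnegative on $S$ vanishes on $S$.

\noindent Then (i) implies (ii). If $B$ is convex, they are equivalent.
\end{pr}

\noindent\textbf{Proof. }Assume (i). Among the sets $S\subset B-a$ such that
$C\subset C+S+K$ for some $K$-sequentially compact $C$, choose one whose span
has the least dimension. It is nonempty. If $x^{\ast}\in K^{+}$ is nonnegative
on $S$, then $S\cap\ker x^{\ast}$ is another such set, by Lemma \ref{step}. It
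therefore has the same span as $S$, and so $x^{\ast}$ vanishes on $S$.

Now assume (ii), with $B$ convex. Passing to $\conv S$, we may take $S$
convex. Every functional which is nonnegative on the closed convex cone
$Q=\cl(K+[0,\infty)S)$ vanishes on $S$, so $\spn S\subset Q$ by the bipolar
theorem.

Fix $s\in S$ and put $c_{0}=0$. Given $c_{n-1}\in\spn S$, we have
$c_{n-1}-s\in Q$. Hence there are $\lambda\geq0$ and $s^{\prime}\in S$ such
that the point $c_{n}=c_{n-1}-s-\lambda s^{\prime}\in\spn S$ satisfies
$d(c_{n},K)<1/n$. By convexity of $S$,
\[
c_{n}=c_{n-1}-t_{n}s_{n},\quad\text{where }t_{n}=1+\lambda\geq1\text{ and }
s_{n}\in S.
\]
Let $\gamma:[0,\infty)\rightarrow X$ be the polygonal path through
$c_{0},c_{1},\dots$ which traverses its $n$th segment in time $t_{n}$ with
velocity $-s_{n}$. Put $C=\gamma([0,\infty))$. Each difference
$\gamma(t)-\gamma(t+1)$ is a convex combination of finitely many $s_{n}$. Thus
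$C\subset C+S$, and so $a+C\subset C+B+K$.

The function $d(\cdot,K)$ is convex and tends to zero along the vertices, so
$d(\gamma(t),K)\rightarrow0$ as $t\rightarrow\infty$. Consider a sequence
$(\gamma(\tau_{n}))$ in $C$. If $(\tau_{n})$ has a bounded subsequence, then a
subsequence of $(\gamma(\tau_{n}))$ converges in $C$. Otherwise
$\tau_{n}\rightarrow\infty$, and $\gamma(\tau_{n})-k_{n}\rightarrow0\in C$ for
suitable $k_{n}\in K$. Hence $C$ is $K$-sequentially compact, and (i)
holds.\hfill$\square$

\end{document}
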